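# A short proof of the limit theorems for local linear-kNN estimation in semi-functional partial linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the asymptotic normality and the law of the iterated logarithm stated by Kedir, Benchikh, Naceri and Fetitah for the local linear-kNN estimator of the linear part of a semi-functional model. We keep their conditions on the number of neighbours, read their local assumptions uniformly in the centre of the ball, and take the errors to have constant conditional variance. Kernels that vanish at the end of their support need one further, standard condition, and an example shows that the theorem is false without it. The proof uses a bound on the squared weights, a bias bound and one martingale expansion. For Hölder exponents at most one, it also recovers their almost sure rate for the nonparametric part.

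**Mathematics Subject Classification (2020).** 62G08, 62G20, 62F12, 60F15

**Keywords.** Functional data, partial linear regression, nearest neighbours, local linear smoothing, law of the iterated logarithm

## 1. Introduction

Many regression problems involve a curve together with a few real covariates. The semi-functional partial linear model of Aneiros-Pérez and Vieu [1] describes them by
$$Y=\mathbf X^T\beta+m(\xi)+\epsilon ,$$
where $\mathbf X\in\mathbb R^p$ and $\xi$ lies in a semi-metric space. Following Robinson [14] and Speckman [15], one smooths $Y$ and $\mathbf X$ against $\xi$ and applies least squares to the residuals. The smoother is of Nadaraya-Watson type in [1] and of $k$-nearest neighbour (kNN) type in [11]. Kedir, Benchikh, Naceri and Fetitah [10] use the functional local linear smoother of [3] with the kNN bandwidth of [2]. Their main result, Theorem 3.1 of [10], is a central limit theorem and a law of the iterated logarithm for the estimator of $\beta$.

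The proof in [10], the only one we know for this estimator, follows [1, 11]. It imports a convergence theorem from [2] and a weighted-sum lemma from [1], splits the numerator into nine terms, and refers to [1] for the iterated logarithm. It also needs every weight to be $O(1/k)$. The argument given for that bound requires all neighbours to lie at a distance comparable to the bandwidth, which the assumptions do not provide.

We use none of these results. Our starting point is that the locating function of the local linear fit takes each sign on a fixed proportion of the kernel mass. This alone makes the sum of the squared weights $O(1/k)$. A single expansion then treats both the numerator and the denominator of the estimator, and a single moment bound gives both limit theorems.

Several ingredients are classical. The treatment of the smoother as a matrix goes back to [15]. For series estimators, Donald and Newey [7] observed that the bias enters as a product, and Cattaneo, Jansson and Newey [6] used a decomposition close to our Lemma A.3. The moment bound in that lemma is of the type proved by Whittle [16]. We bracket the kNN bandwidth as in [5], and the integration step in Lemma A.1 is Hardy's lemma [4, Chapter 2].

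Section 2 defines the estimators, and Section 3 states the assumptions and results. Section 4 shows that the extra condition on the kernel cannot be dropped, and Section 5 discusses the scope of the argument. All proofs are in the Appendix.

## 2. The model and its estimation

Let $(Y_i,\mathbf X_i,\xi_i)$, $i\ge1$, be independent copies of $(Y,\mathbf X,\xi)$, with
$$Y_i=\mathbf X_i^T\beta+m(\xi_i)+\epsilon_i,\qquad \mathbb E(\epsilon_i\mid \mathbf X_i,\xi_i)=0 .$$
The variable $\xi$ takes its values in a subset $S$ of a semi-metric space $(\mathcal F,d)$, whose closed balls are written $B(x,r)$. We are given a kernel $K$, a real locating function $\varrho$ on $\mathcal F^2$, and a deterministic sequence $k=k_n$.

For $x\in S$, let $h_k(x)$ be the $k$th smallest of the distances $d_j=d(x,\xi_j)$, $j\le n$. Put
$$\varrho_j=\varrho(\xi_j,x),\qquad \pi_j=\frac{K(d_j/h_k(x))}{\sum_{l\le n}K(d_l/h_k(x))},\qquad \langle a\rangle=\sum_{j\le n}\pi_ja_j,\qquad v=\langle\varrho^2\rangle-\langle\varrho\rangle^2 .$$
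Expanding the double sums in [10, (2.7)] shows that the local linear-kNN weights are
$$W_j(x)=\pi_j\,\frac{\langle\varrho^2\rangle-\langle\varrho\rangle\varrho_j}{v}=\pi_j\Big(1-\frac{\langle\varrho\rangle(\varrho_j-\langle\varrho\rangle)}{v}\Big).\tag{2.1}$$
They sum to one.

Let $W$ be the $n\times n$ matrix with entries $W_{ij}=W_j(\xi_i)$, and let $Q=I-W$. Write $\mathbb X$ for the matrix with rows $\mathbf X_i^T$ and $\mathbb Y$ for the vector of responses. The estimators are
$$\widehat\beta_n=(\mathbb X^TQ^TQ\,\mathbb X)^{-1}\mathbb X^TQ^TQ\,\mathbb Y,\qquad \widehat m_n(x)=\sum_{j\le n}W_j(x)\,(Y_j-\mathbf X_j^T\widehat\beta_n).\tag{2.2}$$
Undefined ratios and inverses are set to zero. Under the assumptions of Theorem 3.1, this almost surely happens for only finitely many $n$.

## 3. Asymptotic properties

Put $g_s(x)=\mathbb E(X_{1s}\mid\xi_1=x)$, $\eta_{is}=X_{is}-g_s(\xi_i)$ and $\boldsymbol\eta_i=(\eta_{i1},\dots,\eta_{ip})^T$. Put also
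$$\phi_x(r)=\mathbb P(\xi\in B(x,r)),\qquad \phi_x^{-1}(t)=\inf\{r:\phi_x(r)\ge t\},\qquad \phi^{-1}(t)=\sup_{x\in S}\phi_x^{-1}(t).$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, on $x\in S$, or on the moment order $q$.

### 3.1. Technical assumptions

**(A1)** For some $r_0>0$, every $\phi_x$ is continuous and strictly increasing on $[0,r_0]$, with $\phi_x(0)=0$.

**(A2)** For some $\alpha>0$, each $f\in\{m,g_1,\dots,g_p\}$ satisfies $|f(x)-f(y)|\le Cd(x,y)^\alpha$.

**(A3)** $K$ is nonnegative, continuous on $[0,1]$ and zero elsewhere, with $-C<K'<-c$ on $(0,1)$.

**(A4)** $c\,d(x,y)\le|\varrho(y,x)|\le C\,d(x,y)$.

**(A5)** As $r\to0$, uniformly in $x\in S$,
$$r\int_{B(x,r)}\varrho(y,x)\,dP^\xi(y)=o\Big(\int_{B(x,r)}\varrho^2(y,x)\,dP^\xi(y)\Big).$$

**(A6)** $k/n\to0$ and $(\log n)/k\to0$.

**(A7)** $\mathbb E(|X_{1s}|^q\mid\xi_1)\le C$ and $\mathbb E(|Y_1|^q\mid\xi_1)\le C$ for all $q\ge3$ and $s\le p$.

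**(A8)** $\Sigma=\mathbb E(\boldsymbol\eta_1\boldsymbol\eta_1^T)$ is positive definite.

**(B1)** $\mathbb E(\epsilon^2\mid\mathbf X,\xi)=\sigma^2$.

**(B2)** $\mathbb E K(d(x,\xi)/r)\ge c\,\phi_x(r)$ for $x\in S$ and $0<r\le r_0$.

**Comments on the assumptions.** Conditions (A1)–(A8) are those of [10]. There they are written at a generic point but used at all sample points at once, and $\phi^{-1}$ appears without a subscript. We have made this uniformity explicit. Condition (B1) follows from the independence of $\epsilon$ and $(\mathbf X,\xi)$ assumed in the introduction of [10], and serves only to identify the limiting covariance.

Condition (B2) is automatic when $K(1)>0$. When $K(1)=0$, integration by parts shows that it is equivalent to the usual requirement $\int_0^1\phi_x(ur)\,du\ge c\,\phi_x(r)$ of [1, 9]. It is missing from [10], and Proposition 4.1 shows that it cannot be left out.

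As printed in [10], (A7) has one constant for all orders $q$, which forces $\mathbf X$ and $Y$ to be bounded. We therefore also treat the weaker condition **(A7′)**, in which the bound may depend on $q$.

### 3.2. Main results

The first result is Theorem 3.1 of [10]. The two other conditions on $k$ printed there follow from (3.1).

**Theorem 3.1.** *Assume (A1)–(A8), (B1), (B2) and*
$$\frac{\sqrt n\,\log^2n}{k}\to0,\qquad \sqrt n\,\phi^{-1}(k/n)^\alpha\to0 .\tag{3.1}$$
*Then*

(i) $\sqrt n\,(\widehat\beta_n-\beta)\xrightarrow{\mathcal D}N(0,\sigma^2\Sigma^{-1})$;

(ii) $\displaystyle\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\;|\widehat\beta_{ns}-\beta_s|=\big(\sigma^2(\Sigma^{-1})_{ss}\big)^{1/2}$ *a.s., for* $s=1,\dots,p$.

*If (A7) is weakened to (A7′), then (i) still holds. So does (ii), provided that either $k\ge n^{1/2+\delta}$ for some $\delta>0$ and all large $n$, or $\phi_x\le C\phi_y$ on $[0,r_0]$ for all $x,y\in S$.*

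The kernel theory of [1] assumes counterparts of both provisos; see also [8, (B3), (B4)]. The first is what the last condition of [10, Theorem 3.1] says if it is imposed on the ball probability $k/n$, as in [1], rather than on $k$.

**Theorem 3.2.** *Assume (A1)–(A8), (B1), (B2) and (3.1), and fix $x\in S$. If $\alpha\le1$, then*
$$|\widehat m_n(x)-m(x)|=O\Big(\phi_x^{-1}(k/n)^\alpha+\sqrt{\frac{\log n}{k}}\Big)\quad a.s.$$
*If $\alpha>1$, the same bound holds with $\phi_x^{-1}(2k/n)$ in place of $\phi_x^{-1}(k/n)$.*

## 4. An example

When $K(1)=0$, nearly all of the $k$ neighbours may lie so close to the boundary of the ball that they receive almost no weight. Conditions (A1)–(A8) do not prevent this.

**Proposition 4.1.** *There is a model on a compact metric space, with $K(u)=1-u$ on $[0,1]$, $k=\lfloor n^{3/4}\rfloor$ and $\phi_x$ independent of $x$, that satisfies (A1)–(A8), (B1) and (3.1), but in which both (i) and (ii) fail.*

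## 5. Concluding remarks

Once Lemmas A.1 and A.2 are proved, the smoother enters the proof of Theorem 3.1 only through its matrix norms and its squared bias. No covering argument, truncation or doubling condition on the small ball probabilities is needed.

We make no claim for a data-driven $k$, or when the local assumptions hold only pointwise. For $\alpha>1$, Theorem 3.2 gives the rate stated in [10] whenever $\phi_x^{-1}(2t)=O(\phi_x^{-1}(t))$, and may be weaker otherwise. Theorem 3.1 holds for every $\alpha>0$.

## Appendix A. Proofs section

Besides the classical limit theorems for i.i.d. sums, we use four general inequalities. Throughout, $q\ge2$ and $\|\cdot\|_q$ is the $L^q$ norm.

- **Chernoff.** If $T$ is a sum of independent $[0,1]$-valued variables and $\lambda=\mathbb ET$, then $\mathbb P(|T-\lambda|\ge\gamma\lambda)\le2e^{-\gamma^2\lambda/3}$ for $0<\gamma\le1$.
- **Dvoretzky-Kiefer-Wolfowitz (DKW)** [12]. The empirical distribution function of $N$ i.i.d. real variables satisfies $\mathbb P(\sqrt N\sup|F_N-F|>u)\le2e^{-2u^2}$.
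- **Doob.** A nonnegative submartingale satisfies $\|\max_{n\le N}T_n\|_q\le2\|T_N\|_q$.
- **Rio** [13, Theorem 2.1]. Martingale differences satisfy $\|\sum_iM_i\|_q^2\le q\sum_i\|M_i\|_q^2$.

We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms, and put $\ell_n=\sqrt{n\log\log n}$. A function $f$ is identified with the vector $(f(\xi_i))_{i\le n}$. The three lemmas are proved under the assumptions of Theorem 3.1, with (A7′) in place of (A7).

We first note that
$$\phi^{-1}(t)^\alpha=o(t)\qquad(t\to0).\tag{A.1}$$
Indeed, for small $t$ and $N=\lfloor t^{-2}\rfloor$, (3.1) gives $t\le N^{-1/2}\le k_N/N$, and hence $\phi^{-1}(t)^\alpha=o(N^{-1/2})=o(t)$.

**Lemma A.1 (weights).** *Almost surely, for all large $n$, the following holds at $x=\xi_1,\dots,\xi_n$ and at any one prescribed point $x\in S$. The ball $B(x,h_k(x))$ contains exactly $k$ sample points, $v>0$, and*
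$$h_k(x)\le\phi_x^{-1}(2k/n),\qquad \max_j\pi_j\le\frac Ck,\qquad \langle\varrho\rangle^2\le Cv,\qquad \sum_jW_j(x)^2\le\frac Ck .$$

**Proof.** Fix $x$, and put $D=d(x,\xi)$, $\rho=\varrho(\xi,x)$ and $I_\pm=1_{\{\pm\rho>0\}}$. On $\{D\le r\}$ we have $\rho^2\le Cr|\rho|$. After decreasing $r_0$, (A5) therefore gives
$$|\mathbb E(\rho1_{\{D\le r\}})|\le\tfrac12\,\mathbb E(|\rho|1_{\{D\le r\}})\qquad(r\le r_0).$$
Since $|\rho|I_\pm=(|\rho|\pm\rho)/2$, it follows from (A4) that
$$\mathbb E(DI_\pm1_{\{D\le r\}})\ge c\,\mathbb E(D1_{\{D\le r\}})\qquad(r\le r_0).$$
Let $h\le r_0$. Off a countable set, the nonincreasing function $u\mapsto K(u/h)/u$ equals $\int1_{\{u\le r\}}\,\nu(dr)$ for a positive measure $\nu$ on $(0,h]$. Integrate the last inequality against $\nu$. As $D$ has no atom in $[0,r_0]$, this and (B2) give
$$\mathbb E\big(K(D/h)I_\pm\big)\ge c\,\mathbb EK(D/h)\ge c\,\phi_x(h).\tag{A.2}$$

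Take $h'=\phi_x^{-1}(k/2n)$ and $h''=\phi_x^{-1}(2k/n)$. By (A.1), both are below $r_0$ for large $n$, uniformly in $x$. Apply Chernoff's inequality to the numbers of points in the two balls and to the two sums below. Outside an event of probability $Ce^{-ck}$, we get
$$h'\le h_k(x)\le h'',\qquad \sum_jK(d_j/h')1_{\{\pm\varrho_j>0\}}\ge ck .$$
For $x=\xi_i$, the same follows by conditioning on $\xi_i$ and using the other $n-1$ points. Since $\sum_n ne^{-ck}<\infty$, almost surely these bounds hold at all $n+1$ centres for large $n$. By (A1), there are almost surely no ties among distances below $r_0$, so each ball $B(x,h_k(x))$ contains exactly $k$ points.

Replacing $h'$ by $h_k(x)$ can only increase the two sums, while $\sum_jK(d_j/h_k(x))\le Ck$. Thus $\pi_j\le C/k$, and each sign of $\varrho_j$ carries $\pi$-mass at least $c$. In particular $v>0$. When $\varrho_j$ and $\langle\varrho\rangle$ have opposite signs, $|\varrho_j-\langle\varrho\rangle|\ge|\langle\varrho\rangle|$. Hence $v\ge c\langle\varrho\rangle^2$, and (2.1) gives
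$$\sum_jW_j(x)^2\le\max_j\pi_j\,\Big(1+\frac{\langle\varrho\rangle^2}{v}\Big)\le\frac Ck .\qquad\square$$

**Lemma A.2 (bias).** *Let $B_n=\max\{|Qf|^2:f=m,g_1,\dots,g_p\}$. Then $B_n=o_P(\sqrt n)$, and $B_n=o(\ell_n)$ a.s.*

**Proof.** Put $h=\phi^{-1}(k/n)$ and $H=\phi^{-1}(2k/n)$. Then $nh^{2\alpha}\to0$ by (3.1), and $nH^{2\alpha}/k\to0$ by (A.1). Define
$$\Delta_{n,i}=\sup_r\Big|\sum_{j\le n,\ j\ne i}\big(1_{\{d(\xi_i,\xi_j)\le r\}}-\phi_{\xi_i}(r)\big)\Big|,\qquad \bar\Delta_n=\frac1n\sum_{i\le n}\Delta_{n,i}.$$
The ball $B(\xi_i,h)$ contains at least $1+(n-1)k/n-\Delta_{n,i}\ge k-\Delta_{n,i}$ sample points. So at most $\Delta_{n,i}$ of the $k$ neighbours of $\xi_i$ lie outside it.

Now $(Qf)_i=\sum_jW_{ij}(f(\xi_i)-f(\xi_j))$. By Cauchy-Schwarz, (A2) and Lemma A.1, almost surely for large $n$,
$$B_n\le\frac Ck\sum_{i\le n}\big(kh^{2\alpha}+\Delta_{n,i}H^{2\alpha}\big)=o(1)\,(1+\bar\Delta_n).$$

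Given $\xi_i$, the sequence $(\Delta_{n,i})_n$ is a supremum of absolute values of martingales, and hence a submartingale. The DKW inequality gives $\|\Delta_{N,i}\|_q\le C\sqrt{qN}$. By the inequalities of Doob and Minkowski,
$$\Big\|\max_{N/2<n\le N}\bar\Delta_n\Big\|_q\le C\sqrt{qN}.$$
The choice $q=2$ gives $\bar\Delta_n=O_P(\sqrt n)$. For $N=2^l$ and $q=2\log l$, the maximum exceeds $eC\sqrt{qN}$ with probability at most $l^{-2}$. By Borel-Cantelli, $\bar\Delta_n=O(\ell_n)$ a.s. $\square$

For the last lemma, put
$$A=Q^TQ-I,\qquad w_n=1+\|W\|_{\rm op},\qquad D_n=(B_n+\|W\|_F^2)^{1/2}.$$
Since $A=-Q^TW-W^T$, we have $\|A\|_F\le2w_n\|W\|_F$.

Let $\mu_q\ge1$ be a constant bounding the conditional $L^q$ norms of $\epsilon_1,\eta_{11},\dots,\eta_{1p}$ given $\xi_1$. Because $\epsilon_1=Y_1-\mathbb E(Y_1\mid\xi_1)-\boldsymbol\eta_1^T\beta$, we can take $\mu_q$ finite under (A7′), and bounded in $q$ under (A7).

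**Lemma A.3 (expansion).** *Let each of $(f,e)$ and $(f',e')$ be one of the pairs $(m,(\epsilon_i)_{i\le n})$ and $(g_s,(\eta_{is})_{i\le n})$. Put $\gamma_i=\mathbb E(e_ie_i'\mid\xi_i)$. Then*
$$(f+e)^TQ^TQ(f'+e')=e^Te'+(Qf)^TQf'+\sum_iA_{ii}\gamma_i+R_n,\tag{A.3}$$
*where, conditionally on $\xi_1,\dots,\xi_n$, $\ \|R_n\|_q\le Cq\,\mu_{2q}^2\,w_nD_n$.*

**Proof.** Condition on $\xi_1,\dots,\xi_n$. Put $u=Q^TQf$ and $u'=Q^TQf'$, so that $|u|,|u'|\le w_n\sqrt{B_n}$. Expanding the left side of (A.3) gives $R_n=\sum_iM_i$, where
$$M_i=u_i'e_i+u_ie_i'+A_{ii}(e_ie_i'-\gamma_i)+e_i\sum_{j<i}A_{ij}e_j'+e_i'\sum_{j<i}A_{ij}e_j .$$
The pairs $(e_i,e_i')$ are independent and centred, so the $M_i$ are martingale differences. Independence and Rio's inequality for the two inner sums give
$$\|M_i\|_q^2\le Cq\,\mu_{2q}^4\Big(u_i^2+u_i'^2+\sum_{j\le i}A_{ij}^2\Big).$$
A second application of Rio's inequality gives $\|R_n\|_q^2\le Cq^2\mu_{2q}^4(|u|^2+|u'|^2+\|A\|_F^2)$, which proves the bound. $\square$

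**Proof of Theorem 3.1.** Lemma A.1 gives $\|W\|_F^2=O(n/k)$ a.s. Together with (3.1) and Lemma A.2, this yields
$$w_n=O(\sqrt{n/k})=o\Big(\frac{n^{1/4}}{\log n}\Big)\ \text{a.s.},\qquad D_n^2=o_P(\sqrt n),\qquad D_n^2=o(\ell_n)\ \text{a.s.}$$
Lemma A.3 with $q=2$ now gives $R_n=o_P(\sqrt n)$.

For any deterministic $q=q_n\ge2$, Markov's inequality shows that $|R_n|$ exceeds $n^{2/q}$ times the bound of Lemma A.3 with probability at most $n^{-2}$. Hence $R_n=O(n^{1/4}D_n)=o(\ell_n)$ a.s., as soon as
$$n^{2/q}\,q\,\mu_{2q}^2\,w_n=O(n^{1/4})\quad\text{a.s.}\tag{A.4}$$
Under (A7), this holds with $q=\log n$.

Apply (A.3) to two columns of $\mathbb X$. The second term on the right is at most $B_n$ in absolute value, and the third is $O(\sqrt n\,\|A\|_F)=O(n^{3/2}/k)=o(n)$. By the strong law of large numbers,
$$n^{-1}\mathbb X^TQ^TQ\,\mathbb X\to\Sigma\quad\text{a.s.}$$
Apply (A.3) next to a column of $\mathbb X$ and to $\mathbb Y-\mathbb X\beta=m+\epsilon$. Here $\gamma_i=\mathbb E(\eta_{is}\epsilon_i\mid\xi_i)=0$. By (2.2) and (A8),
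$$n(\widehat\beta_n-\beta)=\big(\Sigma^{-1}+o(1)\big)\Big(\sum_{i\le n}\boldsymbol\eta_i\epsilon_i+\zeta_n\Big)\quad\text{a.s.},$$
where $\zeta_n=o_P(\sqrt n)$ and $\zeta_n=o(\ell_n)$ a.s. The vectors $\Sigma^{-1}\boldsymbol\eta_i\epsilon_i$ are i.i.d. and centred, with covariance $\sigma^2\Sigma^{-1}$ by (B1). The central limit theorem gives (i). The Hartman-Wintner law of the iterated logarithm, applied to each coordinate, gives (ii).

Under (A7′), only (A.4) needs to be checked again, and it is not needed for (i), where convergence in probability suffices. If $k\ge n^{1/2+\delta}$, take $q=4/\delta$.

If instead $\phi_x\le C\phi_y$ for all $x,y\in S$, every ball $B(y,H)$ with $H=\phi^{-1}(2k/n)$ has probability between $2k/n$ and $Ck/n$. By Chernoff's inequality, almost surely for large $n$ each $B(\xi_j,H)$ contains at most $Ck$ sample points. Each column of $W$ then has at most $Ck$ nonzero entries, so that
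$$|Wz|^2\le\frac Ck\sum_i\sum_{j:\,W_{ij}\ne0}z_j^2\le C|z|^2\qquad(z\in\mathbb R^n).$$
Thus $w_n=O(1)$, and (A.4) holds with $q=8$. $\square$

**Proof of Theorem 3.2.** With $W_j=W_j(x)$,
$$\widehat m_n(x)-m(x)=\sum_jW_j\big(m(\xi_j)-m(x)\big)+\sum_jW_j\epsilon_j-\sum_jW_j\mathbf X_j^T(\widehat\beta_n-\beta).$$
Lemma A.1 and Cauchy-Schwarz give $\sum_j|W_j|\le C$. Since $\mathbf X$ is bounded under (A7), the last term is $O(\ell_n/n)$ by Theorem 3.1(ii). By Rio's inequality, the middle term has conditional $L^q$ norm at most $C(q\sum_jW_j^2)^{1/2}$. Taking $q=\log n$ as above shows that it is $O(\sqrt{(\log n)/k})$ a.s.

The first term is at most $C\sum_j|W_j|d_j^\alpha\le C\phi_x^{-1}(2k/n)^\alpha$ in absolute value. This settles the case $\alpha>1$.

Let $\alpha\le1$. Lemma A.1 gives $v\ge c\langle\varrho^2\rangle$, so by (2.1) and (A4),
$$\sum_j|W_j|d_j^\alpha\le C\langle d^\alpha\rangle+C\,\frac{\langle d\rangle\langle d^{1+\alpha}\rangle}{\langle d^2\rangle}\le C\langle d^\alpha\rangle .$$
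The last step uses the convexity of $t\mapsto\log\langle d^t\rangle$, since $1$ and $1+\alpha$ lie in $[\alpha,2]$ and have sum $\alpha+2$. By Chernoff's inequality, almost surely for large $n$ the ball $B(x,\phi_x^{-1}(k/n))$ contains at least $k-\sqrt{6k\log n}$ sample points. As $\pi_j\le C/k$, we conclude that
$$\langle d^\alpha\rangle\le\phi_x^{-1}(k/n)^\alpha+C\sqrt{(\log n)/k}.\qquad\square$$

**Proof of Proposition 4.1.** Let $\xi$ be uniform on $\mathbb R/\mathbb Z$, with differences represented in $(-\frac12,\frac12]$. Let $p=1$, $\beta=0$ and $m=0$. Take $X$ and $\epsilon$ uniform on $[-1,1]$, with $X,\epsilon,\xi$ independent. Put
$$d(x,y)=\psi(|x-y|),\qquad \varrho(x,y)=\operatorname{sgn}(x-y)\,d(x,y).$$
The function $\psi$ will be continuous, strictly increasing and subadditive, with $0\le\psi(u)\le(2u)^{1/10}$ near $0$. Then $d$ is a metric, (A5) holds by symmetry, and $\phi_x^{-1}(t)=\psi(t/2)\le t^{1/10}$ for small $t$. Since $m=g_1=0$, we may take $\alpha=21$, and all the listed assumptions hold.

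*Construction of $\psi$.* For $\tau\in\{2^{-1},2^{-2},\dots\}$ and $0<\theta<1$, define
$$\chi(u)=\theta u+(1-\theta)\tau\min(u/\tau^5,1)\quad(0\le u\le\tau),\qquad \chi(u+\tau)=\chi(u)+\tau .$$
This increasing homeomorphism of $[0,\infty)$ fixes the multiples of $\tau$. It is subadditive, because its derivative is periodic and nonincreasing on each period. On $[0,\tau]$ it satisfies $\chi(u)\le\min(\tau,u\tau^{-4})\le u^{1/5}$.

We choose parameters $(\tau_l,\theta_l)$ inductively, with $\tau_l$ strictly decreasing, and put $\Psi_0(u)=u$ and $\Psi_l=\Psi_{l-1}\circ\chi_l$. We take $\tau_l$ so small that $\Psi_{l-1}$ is linear on $[0,\tau_l]$ and has global Lipschitz constant at most $\tau_l^{-1/10}$.

All later functions $\Psi_{l'}$ agree with $\Psi_l$ at the multiples of $\tau_{l+1}$, and so differ from it by at most $\tau_{l+1}^{9/10}$. Their uniform limit $\psi$ is therefore continuous, subadditive and strictly increasing. On $[0,\tau_l]$ we have $\Psi_l(u)\le\tau_l^{-1/10}u^{1/5}\le u^{1/10}$. Rounding $u\in[\tau_{l+1},\tau_l]$ up to a multiple of $\tau_{l+1}$ gives $\psi(u)\le(2u)^{1/10}$.

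*Choice of the parameters.* Write $\tau=\tau_l$, take $n=n_l=\tau^{-4}$, and use the metric defined by $\Psi_l$. Let $J$ be the set of indices $i$ such that $|\xi_i-\xi_j|<\tau^5$ for some $j\ne i$. As $\tau\to0$, the following hold with probability tending to one.

- Each sample point has its $k$th neighbour at an arc distance in $(\tau^5,\tau)$, by Chernoff's inequality.
- $\#J\le n^{4/5}$, because $\mathbb E\,\#J\le2n^{3/4}$.
- One of the $\tau^{-5}$ consecutive arcs of length $\tau^5$ contains three sample points, because the number of such triples has mean of order $\sqrt n$ and variance $O(\sqrt n)$.

On this event, let $\theta_l\to0$. The kernel values tend to $(1-|\xi_i-\xi_j|/\tau^5)_+$. For $i\in J$, the $i$th row of $W$ therefore tends to the ordinary local linear weights with bandwidth $\tau^5$. For $i\notin J$ we have $\pi_i\to1$ and $v\ge\pi_i\langle\varrho\rangle^2$, so $W_{ij}^2\le\pi_j(1+1/\pi_i)\to0$ for $j\ne i$.

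Thus $Q$ tends to a matrix $Q_0$ supported on $J\times J$. In a row belonging to one of the three close points, the affine factor in (2.1) cannot vanish at both of the other two, so $Q_0\ne0$. Consequently, almost surely on this event,
$$\widehat\beta_n\to a^T\epsilon,\qquad a=\frac{Q_0^TQ_0\mathbb X}{|Q_0\mathbb X|^2}.$$
The vector $a$ is supported on $J$ and satisfies $a^T\mathbb X=1$, so $|a|^2\ge1/\#J\ge n^{-4/5}$. Given $a$, the variable $Z=(a^T\epsilon)^2$ has $\mathbb EZ=|a|^2/3$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. The Paley-Zygmund inequality gives
$$\mathbb P(Z>\tfrac12\mathbb EZ)\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}\ge\frac1{12}.$$
Choosing first $\tau_l$ and then $\theta_l$ small enough, we obtain
$$\mathbb P\big(n_l\widehat\beta_{n_l}^{\,2}>n_l^{1/6}\big)>\tfrac1{13}.\tag{A.5}$$

For fixed $n_l$, the estimator is almost surely continuous in the distances. By Fatou's lemma, (A.5) therefore persists under small uniform perturbations of $\Psi_l$. Taking each $\tau_{l+1}$ small enough makes (A.5) hold for every $l$ under the metric defined by $\psi$.

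Hence $\sqrt n\,\widehat\beta_n$ is not tight, and (i) fails. The events in (A.5) occur infinitely often with probability at least $1/13$, so (ii) fails as well. $\square$
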